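# Black-Box Hierarchical Bandits with Fixed-Horizon Expected-Regret Guarantees Need Θ(log log log T) Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical bandit algorithm runs a base algorithm inside each of $C\ge2$ clusters and lets a master decide which cluster to advance. Suppose the base algorithm is only promised to have expected regret at most $\rho\sqrt n$ when given its horizon $n$ in advance. This is the form of the gap-independent guarantee that Zhao et al. (2022) state for their unimodal base algorithm. The master may pause and restart the base algorithm, but may not choose arms or alter rewards.

We prove the following for large $T$, $\rho\ge\ln T$ and $C\rho^2\le\sqrt T$. With one run per cluster, the best possible regret guarantee is $\Theta(\sqrt{\rho C}\,T^{3/4})$. A budget of at least $\log_2\log_2\log_2T+6$ successive runs per cluster gives regret $O(\rho\sqrt{CT})$. With at most $\log_2\log_2\log_2T-6$ successive runs, some base algorithm forces every master to lose a factor larger than any power of $\log T$. Keeping several runs in parallel does not change the leading term of this threshold. The lower bounds hold on unimodal clusters with equal neighbouring gaps, even if the master knows the base algorithm and sees every pull.

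## 1. Introduction

### 1.1 Motivation

Zhao et al. (2022) study $C$ clusters of arms whose means are unimodal within each cluster, with neighbouring gaps in $[D_L,D_H]$. Their single-cluster algorithm, SGSD, is tuned to its horizon. Their Theorem 2 bounds its expected regret at horizon $n\le T$ by $\rho\sqrt n$, with $\rho=O((D_H/D_L)\log T)$. Their hierarchical algorithm, HUUCB, keeps one copy of SGSD per cluster and resumes the copy with the largest optimistic index. Their Theorem 1 states regret of order $\rho\sqrt{CT}$, up to logarithmic factors.

The step from one theorem to the other uses more than the statement of Theorem 2. It uses a high-probability bound at intermediate times, namely their inequality (39). We ask how far this hypothesis can be weakened. Can *any* algorithm with the guarantee of Theorem 2 replace SGSD? If one copy per cluster is not enough, how often must the master restart it?

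### 1.2 Related work

#### 1.2.1 Hierarchical bandits and model selection

Pandey et al. (2007) proposed two-level policies for clustered arms. Yu and Mannor (2011) introduced the stochastic golden search on which SGSD is built. Agarwal et al. (2017) combine general bandit algorithms by giving them importance-weighted feedback, which requires a stability property that we do not assume.

The closest work is Arora et al. (2021). They show that fixed-horizon base algorithms with regret $\tilde O(T^{1/4})$ can force regret $\tilde\Omega(\sqrt T)$ if the doubling trick is forbidden. For base algorithms whose expected regret is bounded at *all* times, their UCB-style master runs $\lceil2\log T\rceil$ copies of each. Cutkosky et al. (2020) use a similar duplication. Combined with the doubling trick, this approach uses on the order of $\log^2T$ runs per cluster. Pacchiano et al. (2024) instead compete with the realized regret of the base algorithms.

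We borrow two ideas from Arora et al. and Cutkosky et al.: a good base algorithm may imitate a bad one for a while, and Markov bounds multiply across independent copies. None of these papers determines how many fixed-horizon runs are needed.

#### 1.2.2 Bandits with limited adaptivity

In batched bandits, the regret exponent with $k$ batches exceeds $1/2$ by $\Theta(2^{-k})$, and order $\log\log T$ batches are needed (Perchet et al., 2016; Gao et al., 2019). Our final pigeonhole over scales is in the spirit of Gao et al. In our problem, however, the excess exponent decays *doubly* exponentially in the number of runs.

### 1.3 Main Contributions

For the black-box model of Section 2, with $T$ large, $\rho\ge\ln T$ and $C\rho^2\le\sqrt T$, we show the following.

1. We give a master with regret $O(\rho\sqrt{CT})$ that uses $\lceil\log_2\log_2\log_2T\rceil+6$ runs per cluster, one at a time (Theorem 1).

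2. We prove a matching lower bound on the number of runs needed for regret $\rho\sqrt{CT}\,\mathrm{polylog}(T)$ (Theorem 2 and Corollary 3).
   - (a) For masters that keep one run per cluster at a time, our count is optimal up to an additive constant.
   - (b) For masters that keep several runs in parallel, it is optimal up to a factor $1+o(1)$.
   - (c) If the horizons are fixed in advance, $\Omega(\log\log T/\log\log\log T)$ runs are needed.

3. For one run per cluster, which is the architecture of HUUCB, the optimal guarantee is $\Theta(\sqrt{\rho C}\,T^{3/4})$ (Theorem 4).

Our lower bounds limit what follows from the base algorithm's regret guarantee alone. They do not say that SGSD behaves badly, and they do not apply to learners that choose arms directly.

## 2. Black-Box Hierarchical Bandits: Problem Setup

There are $C\ge2$ clusters of $B$ arms. A pull of arm $j$ gives an independent reward in $[0,1]$ with mean $\mu_j$. Let $\nu_i$ be the largest mean in cluster $i$, and put $\nu^*=\max_i\nu_i$ and $\Delta_i=\nu^*-\nu_i$. We use the assumption and the regret decomposition of Zhao et al. (2022).

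**Assumption 1** *In each cluster the means increase up to a unique maximizer and then decrease, with $D_L\le|\mu_j-\mu_{j+1}|\le D_H$ for neighbouring arms.*

If arm $j_t$ of cluster $i_t$ is pulled at time $t$, the regret is
$$R(T)=\underbrace{\sum_{t\le T}(\nu_{i_t}-\mu_{j_t})}_{R_{\rm intra}}+\underbrace{\sum_{t\le T}\Delta_{i_t}}_{R_{\rm inter}}.$$

A *base algorithm* takes a horizon $n\le T$ and makes $n$ pulls in one cluster. It may be randomized and may know all the problem parameters. It is **$\rho$-admissible** if, for every $n\le T$ and every cluster satisfying Assumption 1, its expected regret within that cluster is at most $\rho\sqrt n$.

A *run* is a fresh execution of the base algorithm with a declared horizon. It sees only its own rewards and cannot go beyond its horizon.

At each time step, a *master* advances one run by one pull. This may be an existing run, or a new one whose horizon the master chooses. A master that has exhausted all its runs collects reward zero.

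A **$(k,\ell)$-master** opens at most $k$ runs in each cluster and keeps at most $\ell\le k$ of them at any time. A discarded run cannot be resumed. Masters may be randomized, know the base algorithm, and observe all arms and rewards. Apart from its initial sweep over the arms, HUUCB is a $(1,1)$-master.

A master has *predetermined horizons* if each cluster has a deterministic list of $k$ horizons, fixed before play, from which all its runs take their horizons.

Throughout, $T$ exceeds a sufficiently large absolute constant, and
$$\rho\ge\ln T,\qquad H:=T/C,\qquad X:=T/(C\rho^2)\ge1 .$$
The condition $X\ge1$ says that the target $\rho\sqrt{CT}$ is at most $T$. All implied constants are absolute.

## 3. The Adaptive Restart Algorithm

Algorithm 1 gives each cluster $k-1$ trial runs and then commits to the cluster whose trials last longest. It uses the sequence
$$d_0=\tfrac14,\qquad d_{j+1}=d_j(1+d_j).$$

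**Algorithm 1** Adaptive Restart (halted after $T$ pulls)

1. Set $\lambda=\max\{e,X^{1/(8d_{k-1})}\}$. Each cluster has its own weight $w$, initially $1$.
2. Each cluster performs trials $j=k-2,k-3,\dots,0$ in this order, and is *active* until they have all ended. Trial $j$ is a new run with
$$q=\lambda^{-d_jw},\qquad\text{horizon } n=\lfloor Hq^3\rfloor .$$
A trial with $n=0$ is skipped and counts as completed.
3. In round $t=1,2,\dots$, every active cluster $i$ advances its current trial once and receives a reward $r_i(t)$.
4. After each round, *abort* the trial of cluster $i$ if there are an interval $I$ of rounds already played in that trial, and a cluster $i'$ active throughout $I$, with
$$\sum_{t\in I}\big(r_{i'}(t)-r_i(t)\big)\ge5\rho\sqrt n/q .$$
In that case set $w\leftarrow(1+d_j)w$. Otherwise, if the trial has made $n$ pulls, it is *completed*.
5. When no cluster is active, choose one that was active for the most rounds. Open a run with horizon $T$ there and follow it.

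Both outcomes of a trial in the best cluster are useful. Apart from negligible noise events, an abort has probability at most $q$. A completed trial certifies that every longer-lived cluster is within about $\rho\sqrt H/n$ of optimal. Each horizon is chosen so that, if this is the last completed trial, the later aborts are unlikely enough to pay for the remaining error.

**Theorem 1** *For $k\ge7$, Algorithm 1 is a $(k,1)$-master, and with any $\rho$-admissible base algorithm it satisfies*
$$E[R(T)]\le O\Big(\rho\sqrt{CT}\;X^{2^{-2^{k-6}}}\Big).$$

**Outline of the proof for Theorem 1:**

(1) The abort rule limits the cost of each cluster to $O(\rho\sqrt H)$ while the best cluster is active.

(2) A pattern of aborts that leaves the best cluster with weight $w$ has probability at most $\lambda^{1-w}$, apart from noise events.

(3) Under that pattern, its last completed trial has length about $H\lambda^{-3w/4}$. The resulting losses are summable over all patterns.

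Appendix C.1 gives the details.

**Remark:** Algorithm 1 observes only rewards. Its analysis uses the regret guarantee of the base algorithm and makes no other use of unimodality.

## 4. Lower Bounds

**Theorem 2** *Consider either of the following classes of masters, with the given value of $\eta$:*

- *(a) all $(k,\ell)$-masters, with $\eta=(400\ell)^{-2^{k+1}}$;*
- *(b) all $(k,k)$-masters with predetermined horizons, with $\eta=(300k)^{-(k+2)}$.*

*Suppose $X^\eta\ge\max\{2^{10k^3},\ln T\}$. Then there are $B=\Theta(T)$, $D_L=D_H$ and a $\rho$-admissible base algorithm such that every master in the class has*
$$E[R(T)]\ge\rho\sqrt{CT}\;X^\eta$$
*on some Bernoulli instance satisfying Assumption 1.*

**Outline of the proof for Theorem 2:**

(1) We build a base algorithm that guesses the peak, tests the guess, and stays there for a while if the tests pass. The tests are strong enough for admissibility, but weak enough that a good cluster sometimes behaves exactly like a bad one.

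(2) We describe an adversary on a binary tree of depth $k$. It answers a short run by moving the apparent peak closer to a reference level, at almost no cost in likelihood. It answers a long run by keeping the apparent peak in place and paying in likelihood.

(3) At some node, the master either pulls a bad cluster too often or abandons a good one too often.

The base algorithm is in Appendix B and the rest of the proof is in Appendix C.2.

**Remark:** The base algorithm depends on neither the instance nor the master. The construction has $D_H/D_L^2\ge T$, so the base algorithm also trivially meets the gap-dependent bound in Theorem 2 of Zhao et al. (2022). The constants are not optimized, and the hypothesis on $X$ makes Theorem 2 an asymptotic statement.

For $\ell=1$ and fixed $k\ge7$, the two theorems place the optimal exponent of $X$ between $2^{-2^{k+5}}$ and $2^{-2^{k-6}}$. Letting $k$ grow gives the threshold.

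**Corollary 3** *Suppose $C\rho^2\le\sqrt T$, and let $k^*=\log_2\log_2\log_2T$. If $k\ge k^*+6$, Algorithm 1 has expected regret $O(\rho\sqrt{CT})$. In each of the following cases, for suitable $B$ and $D_L=D_H$, some $\rho$-admissible base algorithm forces worst-case expected regret at least $2^{\frac12\sqrt{\log_2T}}\rho\sqrt{CT}$:*

- *(a) $(k,1)$-masters with $k\le k^*-6$;*
- *(b) $(k,k)$-masters with $k\le k^*-2-\log_2\log_2(400k^*)$;*
- *(c) $(k,k)$-masters with predetermined horizons and $k\le c\log\log T/\log\log\log T$, where $c>0$ is an absolute constant.*

For a single run we determine the regret up to constants. The proof is in Appendix A.

**Theorem 4** *There is a $(1,1)$-master whose expected regret is $O(\min\{T,\sqrt{\rho C}\,T^{3/4}\})$ with every $\rho$-admissible base algorithm. Conversely, for $B=2$ and $D_L=D_H=1/3$, there is a $\rho$-admissible base algorithm with which every $(1,1)$-master has worst-case expected regret $\Omega(\min\{T,\sqrt{\rho C}\,T^{3/4}\})$.*

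## 5. Conclusion

A fixed-horizon bound on expected regret does not, by itself, support a $\sqrt T$ guarantee for a hierarchy with one run per cluster. Under the conditions of Corollary 3, the number of successive runs that repairs this is $\log_2\log_2\log_2T\pm O(1)$, and their horizons must be chosen adaptively. The exact regret exponent for each fixed $k\ge2$ remains open.

## Appendix A. The Single-Run Example

This appendix proves Theorem 4.

**Upper bound.** Give each cluster a run with horizon $T$. Advance the cluster maximizing $(Y_i+b)/M_i$, where $Y_i$ is its total reward and $M_i$ is its number of pulls. The index is infinite when $M_i=0$. Simchi-Levi et al. (2022) use bonuses of this shape for ordinary arms.

Let $Y(n)$ be the total reward of the first $n$ pulls of the best cluster's run. Admissibility and Doob's inequality give
$$E\Big[\max_{n\le T}\big(n\nu^*-Y(n)\big)_+\Big]\le\rho\sqrt T+\sqrt T .$$
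So, except with probability $2\rho\sqrt T/b$, the best cluster's index never falls below $\nu^*$.

On that event, every cluster had index at least $\nu^*$ just before its last pull, so it ends with $M_i\nu^*-Y_i\le b+1$. Therefore
$$E[R(T)]\le C(b+1)+2\rho T^{3/2}/b .$$
Take $b=\sqrt{\rho/C}\,T^{3/4}$. The bound $R(T)\le T$ is trivial.

**The base algorithm.** Let $m=\lfloor\min\{H,(\rho H\sqrt T)^{1/2}\}\rfloor$. Let $s\ge0$ be the least integer with $p:=3^{-s}\le m/H$, so that $p\ge m/(3H)$.

For horizons $n\le T/2$, run UCB1. With two arms and gap $1/3$, its expected regret is at most $24\ln n+(1+\pi^2/3)/3\le20\sqrt n$ (Auer et al., 2002, Theorem 1).

For $n>T/2$, first pull each arm $s$ times. If all rewards of arm 1 equal $1/3$ and all rewards of arm 2 equal $0$, pull arm 1 another $m$ times. In either case, finish with UCB1.

The extra $m$ pulls cost something only if the means are $(a,a+\frac13)$ for some $a$. A pair of rewards then equals $(\frac13,0)$ with probability at most $\min\{1,3a\}(\frac23-a)\le\frac13$. So the expected regret is at most $20\sqrt n+s/3+pm/3$. Since $pm\le m^2/H\le\rho\sqrt{2n}$, the algorithm is $\rho$-admissible.

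**Lower bound.** In instance 0, cluster 1 has deterministic rewards $(\frac12,\frac16)$ and all other clusters have deterministic rewards $(\frac13,0)$. Instance $i\ge2$ changes arm 2 of cluster $i$ to Bernoulli$(\frac23)$.

Let $F_i$ be the event that cluster $i$ is pulled at most $m$ times or that its run has horizon at most $T/2$. If $P_0(F_i)<1/2$ for all $i\ge2$, the expected regret on instance 0 is at least $(C-1)m/12$.

Otherwise fix $i$ with $P_0(F_i)\ge1/2$, and use the same master randomness in instances 0 and $i$. With probability $p$, independently of this randomness, the first $s$ rewards of the changed arm are zero. A run with horizon above $T/2$ then has the same first $m$ pulls and rewards in both instances. Hence $P_i(F_i)\ge p/2$.

On $F_i$, at least $T/2$ steps are spent outside cluster $i$, each costing at least $1/6$. The expected regret on instance $i$ is therefore at least $pT/24\ge Cm/72$. Finally, $Cm\ge\frac12\min\{T,\sqrt{\rho C}\,T^{3/4}\}$. ∎

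## Appendix B. Base Algorithm for Theorem 2

### B.1 Construction

The symbol $\lambda$ has a new meaning here and in Appendix C.2. Choose powers of two
$$\lambda\in[X^\eta,2X^\eta),\qquad\delta\in[X^{-1/2},2X^{-1/2}),\qquad D\in\big(\tfrac1{2T},\tfrac1T\big].$$
Put $H_0=\rho^2/\delta^2\in(H/4,H]$ and $L=2\ln T$.

The arms of a cluster are the points of $D\mathbb Z\cap[-\frac18,\frac18]$, and $D_L=D_H=D$. Every cluster satisfying Assumption 1 then has means $\nu-|x-v|$, for some height $\nu$ and peak $v$.

The construction uses a family of $J\le2^{k+1}$ *labels*, specified in Appendix C.2. Each label $\sigma$ carries integers $(z,\beta,u)$ with
$$3\le\beta\le u,\qquad z\ge256u,\qquad\lambda^{z+1}\le X^{1/4}.\tag{1}$$
Its *level* is $y=\delta\lambda^z$ and its *length* is $m=\lceil H_0\lambda^{\beta-z}\rceil$. We add the subscript $\sigma$ when needed. Since $\lambda y\le2X^{-1/4}$ and $H_0\lambda^{\beta-z}=\rho\sqrt{H_0}\lambda^\beta/y\ge1$, we have
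$$\lambda y\le\tfrac18,\qquad m\le T/2,\qquad\rho\sqrt{H_0}\,\lambda^\beta\le ym\le2\rho\sqrt{H_0}\,\lambda^\beta .\tag{2}$$

For a run with horizon $n$, call a label **free** if $n\le H_0\lambda^{-2(z+2)}$ and **paid** if $n>H_0\lambda^{-2u}$. A label may be neither, but cannot be both.

For $a\ge1$, the procedure $\mathrm{Test}(x,r,a)$ compares $x$ with each of $x\pm r$ that is an arm. Each comparison pulls both arms $\lceil a/r^2\rceil$ times. The test passes if $x$ has the strictly larger total in each comparison. It makes at most $8a/r^2$ pulls, and Hoeffding's inequality gives two facts:

- If the peak is $x$, the test fails with probability at most $2e^{-a}$.
- If the peak is at distance at least $r$ from $x$, the test passes with probability at most $e^{-a}$.

All offsets used below are powers of two and at least $\delta$, hence multiples of $D$.

**Algorithm 2** Base algorithm with horizon $n$ (halted after $n$ pulls)

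Perform $k$ *segments*, each as follows. A failed test ends the segment immediately.

1. Draw a uniform label and put $x=-y$. If the label is neither free nor paid, end the segment.
2. *Coarse tests.* Perform $\mathrm{Test}(x,r,L)$ for $r=\frac18,\frac1{16},\dots,\lambda y$.
3. *Fine test.* If the label is paid, perform $\mathrm{Test}(x,\varepsilon,(2u+2)\ln\lambda)$ with $\varepsilon=y\lambda^{-2u-1}$.
4. *Stall.* Pull $x$ a further $m$ times if the label is paid, or $n$ times if it is free.

After the segments, perform a *final search*, starting from the interval $[a,a']$ of all arms. While $d=a'-a>0$, pull both endpoints $\lceil4L/d^2\rceil$ times, and compute
$$\hat v=\big(a+a'+\hat\mu(a')-\hat\mu(a)\big)/2$$
from the empirical means of these pulls. Keep the arms of the interval within $d/4$ of $\hat v$, or only $a$ if there are none. When one arm remains, keep pulling it.

### B.2 Admissibility

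**Lemma 5** *Algorithm 2 is $\rho$-admissible.*

**Proof** Fix any cluster satisfying Assumption 1, with peak $v$. If positive numbers $r$ decrease by a factor of at least two at each step, then splitting at $r=\sqrt{b/n}$ gives
$$\sum_r r\min\{n,b/r^2\}\le4\sqrt{bn}.\tag{3}$$

*Final search.* If $v\in[a,a']$, then $\mu(a')-\mu(a)=2v-a-a'$. So each phase loses $v$ with probability at most $2e^{-L}$. While $v$ is retained, a phase makes at most $10L/d^2$ pulls, each costing at most $d$. By (3), the expected regret is at most $4\sqrt{10Ln}+2n^2e^{-L}\le15\sqrt{Ln}$.

*Coarse tests.* Fix a segment and its label, and let $g=|x-v|\le\frac14$. If $g\ge\lambda y$, then except with probability $e^{-L}$ the segment ends no later than the first coarse test with $r\le g$. This exceptional event contributes at most $ne^{-L}\le1$ to the expected regret of the whole segment.

Outside it, and also whenever $g<\lambda y$, every coarse test performed has $g\le2r$. Each of its pulls then costs at most $3r$. By (3), the coarse tests cost at most $12\sqrt{8Ln}\le34\sqrt{Ln}$.

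It remains to bound steps 3 and 4 when $g<\lambda y$.

*Free label.* The stall costs at most
$$n\lambda y\le\sqrt n\,\sqrt{H_0}\,\lambda^{-z-2}\,\delta\lambda^{z+1}=\rho\sqrt n/\lambda .$$

*Paid label.* Here $\sqrt{H_0}\le\lambda^u\sqrt n$, and $(2u+2)\ln\lambda\le\ln T\le\rho$ by (1). The fine test costs at most
$$2\lambda y\cdot\frac{8\rho}{\varepsilon^2}=16\sqrt{H_0}\,\lambda^{4u+3-z}\le\rho\sqrt n/\lambda .$$
If $g<\varepsilon$, the stall costs at most $\varepsilon m$. Otherwise it is reached with probability at most $\lambda^{-2u-2}=\varepsilon/(\lambda y)$ and costs at most $\lambda ym$. In both cases its expected cost is at most
$$\varepsilon m\le2\rho\sqrt{H_0}\,\lambda^{\beta-2u-1}\le2\rho\sqrt n/\lambda .$$

The total expected regret is thus at most $50k\sqrt{Ln}+3k\rho\sqrt n/\lambda$. We have $\lambda\ge2^{10k^3}$, $k\le(\log_2T)^{1/3}$ and $\rho\ge\ln T$, so this is at most $\rho\sqrt n$ for large $T$. ∎

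### B.3 Good clusters can imitate bad ones

Let $\mathcal I_v$ be the Bernoulli cluster with means
$$\mu_v(x)=\tfrac12+v-|x-v|\in[\tfrac18,\tfrac58].$$
Its best mean is $\frac12+v$. At any arm $x\le v$ the mean is $\frac12+x$, regardless of $v$.

Let $V=\{\pm y_\sigma:\sigma\text{ a label}\}$ and $\gamma=1/(32J^2)$. Let $P_v^n$ be the law of one untruncated segment on $\mathcal I_v$, including its label, in a run with horizon $n$.

**Lemma 6** *Let $\sigma$ be free or paid for $n$. There is a law $Q_{\sigma,n}$, supported on segments with label $\sigma$ that pass all their tests, such that for every $v\in V$ with $|v|\le y_\sigma$,*
$$P_v^n\ge\gamma\,p_v\,Q_{\sigma,n},\qquad p_v=\begin{cases}\lambda^{-214u_\sigma}&\text{if }\sigma\text{ is paid and }v\ne-y_\sigma,\\ 1&\text{otherwise.}\end{cases}$$

**Proof** Condition on the label $\sigma$. Generate the rewards of all its tests in advance, whether or not the tests are reached. Let $\Pi_v$ be the law of this reward vector on $\mathcal I_v$, and let $\Pi=\Pi_{-y}$.

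The two clusters agree at $x=-y$ and to its left. At $x+r$ with $r>0$, their means differ by at most $\min\{4y,2r\}$. The squared differences in mean therefore sum to at most
$$\sum_r 16y^2\cdot2L/r^2\le43L/\lambda^2$$
over the pulls of the coarse tests. Over the fine test, if there is one, they sum to at most $16(u+1)\ln\lambda$.

For Bernoulli laws $\pi,\pi'$ with means $\mu,\mu'\in[\frac18,\frac58]$,
$$E_\pi[\pi/\pi']=1+\frac{(\mu-\mu')^2}{\mu'(1-\mu')}\le e^{10(\mu-\mu')^2}.$$
We have $e^{430L/\lambda^2}\le2$, and $160(u+1)\le214u$ because $u\ge3$. Independence now gives $E_\Pi[\Pi/\Pi_v]\le2/p_v$. For $v=-y$ this is trivial.

By Markov's inequality, the event $\{\Pi_v/\Pi<p_v/(16J)\}$ has $\Pi$-probability at most $1/(8J)$. There are at most $2J$ values of $v$. Under $\Pi$ the peak is $x$, so some test fails with probability at most $2Te^{-L}+2/\lambda\le\frac14$.

Let $G$ be the event that all tests pass and that $\Pi_v/\Pi\ge p_v/(16J)$ for every relevant $v$. Then $\Pi(G)\ge\frac12$, and so
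$$\Pi_v\ge\frac{p_v}{32J}\,\Pi(\cdot\mid G).$$
Define $Q_{\sigma,n}$ by drawing the test rewards from $\Pi(\cdot\mid G)$ and the stall rewards independently from Bernoulli$(\frac12-y)$. The latter is their law under every relevant $v$. The label $\sigma$ has probability $1/J$, which completes the proof. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

For the analysis, let all trials finish even if this takes more than $T$ pulls. Let cluster 1 be optimal, and let $\tau_i$ be the number of rounds in which cluster $i$ is active.

We have $d_j\ge(j+4)/16$, $w\ge1$ and $\lambda\ge e$. The trials of any cluster therefore satisfy
$$\sum_j\sqrt{q_j}\le\sum_{j\ge0}e^{-(j+4)/32}\le32 .\tag{4}$$
In particular $\tau_i\le32H$. By admissibility and (4), the trials of each cluster have expected intra-cluster regret at most $32\rho\sqrt H$. Including the final run,
$$E[R_{\rm intra}]\le32\rho\sqrt{CT}+\rho\sqrt T.$$

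**The noise event.** The noise of a pull is its reward minus its arm's mean. Let $\mathcal E$ be the event that, for every cluster and every interval $I$ of rounds, the cluster's total noise over $I$ has absolute value at most $2\rho\sqrt{|I|}$. The Azuma–Hoeffding inequality and a union bound give $P(\mathcal E^c)=O(T^{-5})$.

Let $Z(I)$ be the intra-cluster regret of cluster 1 during $I$. Suppose clusters 1 and $i$ are both active throughout $I$, and split $I$ according to the trials of cluster $i$. The abort rule was not triggered before the last round of any piece. So on each piece, cluster 1 gains at most
$$5\rho\sqrt n/q+1\le6\rho\sqrt{Hq}$$
over cluster $i$. By (4), its total gain is at most $192\rho\sqrt H$. On $\mathcal E$, adding the noise $4\rho\sqrt{32H}$ gives
$$\Delta_i|I|\le Z(I)+215\rho\sqrt H.\tag{5}$$

Take $I=[1,\min\{\tau_i,\tau_1\}]$ and sum over $i$. This shows that the rounds up to $\tau_1$ contribute $O(\rho\sqrt{CT})$ to $E[R_{\rm inter}]$.

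All later pulls, including the final run, are in clusters with $\tau_i\ge\tau_1$. They contribute at most $T\Gamma$, where $\Gamma=\max\{\Delta_i:\tau_i\ge\tau_1\}$. We will show that
$$E[\Gamma\mathbf 1_{\mathcal E}]=O(\lambda\rho/\sqrt H).\tag{6}$$

**Patterns of aborts.** For $S\subseteq\{0,\dots,k-2\}$, let $F_S$ be the event that $S$ is the set of aborted trials of cluster 1. The set $S$ determines all the parameters $n_j,q_j$. We may assume $n_j\ge1$ for $j\in S$, since otherwise $F_S$ is empty.

Sample in advance an independent complete run for every trial index and every possible set of earlier aborts. The algorithm reveals prefixes of these runs. For fixed $S$, let $Z_j$ be the total regret of the complete run that trial $j$ uses on $F_S$. The variables $Z_j$ are independent, and $E[Z_j]\le\rho\sqrt{n_j}$.

On $\mathcal E$, an abort of trial $j$ in cluster 1 implies $5\rho\sqrt{n_j}/q_j\le Z_j+4\rho\sqrt{n_j}$. Hence
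$$F_S\cap\mathcal E\subseteq F'_S:=\{Z_j\ge\rho\sqrt{n_j}/q_j\text{ for all }j\in S\}.$$
Each abort increases $w$ by $\log_\lambda(1/q_j)$. Writing $w_S=\prod_{j\in S}(1+d_j)$ for the final weight, Markov's inequality gives
$$P(F'_S)\le\prod_{j\in S}q_j=\lambda^{1-w_S}.$$
We also use the identity $\prod_{h<j}(1+d_h)=4d_j$.

If $S$ contains every trial, then $w_S=4d_{k-1}$. Since $\Gamma\le1$, this pattern contributes at most $\lambda^{1-4d_{k-1}}\le\lambda X^{-1/2}=\lambda\rho/\sqrt H$ to (6).

Otherwise let $j$ be the least index outside $S$, which is the last completed trial. If $w$ was the weight at its start, then $w_S=4d_jw$, so $q_j=\lambda^{-w_S/4}$. Applying (5) to the rounds of this trial gives, on $F_S\cap\mathcal E$,
$$\Gamma\le\frac{2(Z_j+215\rho\sqrt H)}{Hq_j^3}.$$
This also holds if $n_j=0$, because the right side then exceeds 1. Since $Z_j$ is independent of $F'_S$, the pattern contributes at most
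$$432\,\frac\rho{\sqrt H}\,\lambda^{1-w_S}\lambda^{3w_S/4}\le432\,\frac{\lambda\rho}{\sqrt H}\,e^{-w_S/4}.$$

Direct calculation gives $d_6>4$, so $d_j\ge4^{2^{j-6}}$ for $j\ge6$. Grouping the sets $S$ by their largest element,
$$\sum_Se^{-w_S/4}\le1+\sum_{j\ge0}2^je^{-d_j/4}=O(1).$$
This proves (6), and hence $E[R(T)]=O(\lambda\rho\sqrt{CT})$. Finally $d_{k-1}\ge2^{2^{k-6}}$, so $\lambda\le eX^{2^{-2^{k-6}}}$. ∎

### C.2 Proof of Theorem 2

We use Algorithm 2 and the notation of Appendix B. We prove (a) first.

**Step 1: the labels.** Let $A=256\ell$ and $S_j=(2A^2)^{2^j-1}$, so that $S_0=1$ and $S_{j+1}=2A^2S_j^2$.

The labels are the nodes of a complete binary tree of depth $k$. Each node carries $(z,\beta,u)$ and a fourth integer $W$. The root has $(z,\beta,u,W)=(3S_k,3,3,3)$. A node of height $j+1$ has *threshold* $U=AS_jW+2$, and its children are
$$\text{long child: }(z,\ \beta,\ U,\ AU),\qquad\text{short child: }(U-2,\ W,\ W,\ AW).$$

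The following facts hold by induction.

- Every node has $3\le\beta\le u\le W$.
- A node of height $j$ has $z\ge S_jW$. For a short child this is an equality. For a long child it follows from $S_{j+1}W\ge S_jA(AS_jW+2)$.
- Every non-root node has $W=Au$, and its $u$ is at least its parent's $W$.
- Going down the tree, $y$ never increases, while $u$ and $m$ never decrease. A long edge leaves $y$, $m$ and $\beta$ unchanged.

Moreover $\eta S_k\le2^{-17}$ and $\lambda\le X^{2\eta}$, so $\lambda^{z+1}\le X^{8\eta S_k}\le X^{1/4}$. Thus (1) holds, and Lemmas 5 and 6 apply. Since $\lambda\ge2^{10k^3}$ and $J\le2^{k+1}$, we also have
$$\gamma^{k^2}\ge1/\lambda,\qquad\lambda>8J^2.\tag{7}$$

**Step 2: isolating one cluster.** Suppose a master has expected regret at most $R_0=\lambda\rho\sqrt{CT}$ on every Bernoulli instance satisfying Assumption 1. We derive a contradiction, which suffices because $\lambda\ge X^\eta$.

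Let cluster 1 be $\mathcal I_0$. For each $i\ge2$, draw an independent uniform label $\sigma_i$ and let cluster $i$ be $\mathcal I_{-y_{\sigma_i}}$. Let $M_i$ be the number of pulls in cluster $i$. The regret is at least $\sum_{i\ge2}y_{\sigma_i}M_i$, so some $i$ has $E[y_{\sigma_i}M_i]\le R_0/(C-1)$.

Fix this $i$ and keep the other clusters random. Write $P_v$ and $E_v$ for probability and expectation when cluster $i$ is $\mathcal I_v$. For every label $\sigma$,
$$y_\sigma E_{-y_\sigma}[M_i]\le\frac{JR_0}{C-1}\le4J\lambda\rho\sqrt{H_0},\tag{8}$$
$$y_\sigma E_{+y_\sigma}[T-M_i]\le R_0.\tag{9}$$

**Step 3: a simulated interaction.** Define a law $\mathbb Q$ by running the master with the other clusters as above and with cluster $i$ simulated as follows.

- A pointer starts at the root. When the master opens a run in cluster $i$ with horizon $n$, the pointer moves to the short child if $n\le H_0\lambda^{-2U}$, where $U$ is the current threshold. Otherwise it moves to the long child. Call the run short or long accordingly.
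- Whenever the master advances a run of cluster $i$ that has no segment in progress, draw a whole segment from $Q_{\sigma,n}$. Here $\sigma$ is the current pointer and $n$ is that run's horizon. The segment is revealed one pull at a time.
- Stop when the number of pulls in cluster $i$ reaches $m_\sigma$, and call this *overflow*. Otherwise stop at time $T$.

These draws are well defined. A short run starts at a node with $z+2=U$, so its first segment is free and lasts for the rest of the run. A long run starts at a node with $u=U$. Since $u$ never decreases, that node and all later ones are paid for it.

Divide time into *epochs*, starting a new one whenever the pointer takes a short edge. Within an epoch, $y$, $m$ and $\beta$ are constant. A paid segment has more than $m$ pulls, so it cannot be exhausted in the epoch in which it begins.

Consequently each run begins at most one segment per epoch, and at most $k$ segments altogether. It never reaches its final search, and at most $k^2$ segments are drawn in total.

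**Step 4: the cost in likelihood.** Charge $214u_\sigma$ for each paid segment begun at node $\sigma$. We claim that whenever the pointer is at $\sigma$,
$$\text{total charge}\le W_\sigma-3\le z_\sigma-3,\qquad\text{charge from earlier epochs}\le\beta_\sigma-3.\tag{10}$$

At the root there is no charge. While the pointer is at a non-root node $\sigma$, at most $\ell$ runs of cluster $i$ are advanced, and each begins at most one segment. By induction, the total charge is at most
$$W_{\rm parent}-3+214\ell u_\sigma\le215\ell u_\sigma-3\le W_\sigma-3.$$
For the second bound, note that $\beta_\sigma=3$ in the first epoch. In any later epoch, $\beta_\sigma$ is the value of $W$ at the last node of the previous epoch. This proves (10).

Let $F$ be an event about the stopped history on which the pointer ends at $\sigma$, and let $v=\pm y_\sigma$. Every node visited has level at least $y_\sigma$, so Lemma 6 applies to every segment drawn.

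In the real interaction we may also sample each segment in full when it is first needed. Its law is then $P_v^n$, independently of the past. The master and the other clusters follow the same rules in both interactions. We can therefore multiply the inequalities of Lemma 6 along each history.

For $v=-y_\sigma$, the segments of the last epoch have $p_v=1$, because their level is $y_\sigma$. By (7) and (10),
$$P_{-y_\sigma}(F)\ge\lambda^{2-\beta_\sigma}\,\mathbb Q(F),\qquad P_{+y_\sigma}(F)\ge\lambda^{2-z_\sigma}\,\mathbb Q(F).\tag{11}$$

**Step 5: the contradiction.** Classify stopped histories by their final node and by whether they overflow. There are at most $2J$ classes, so some class $F$, with final node $\sigma$, has $\mathbb Q(F)\ge1/(2J)$.

If $F$ is an overflow class, then (2), (11) and (7) give
$$y_\sigma E_{-y_\sigma}[M_i]\ge y_\sigma m_\sigma\frac{\lambda^{2-\beta_\sigma}}{2J}\ge\frac{\lambda^2\rho\sqrt{H_0}}{2J}>4J\lambda\rho\sqrt{H_0},$$
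contradicting (8).

Otherwise $M_i<m_\sigma\le T/2$ on $F$. Since $\delta T\ge\rho\sqrt{CT}$,
$$y_\sigma E_{+y_\sigma}[T-M_i]\ge\delta\lambda^{z_\sigma}\cdot\frac T2\cdot\frac{\lambda^{2-z_\sigma}}{2J}\ge\frac{\lambda^2\rho\sqrt{CT}}{4J}>R_0,$$
contradicting (9). This proves (a).

**Step 6: predetermined horizons.** For (b), use $J=k+1$ labels $t=0,\dots,k$, with
$$\beta_t=3,\qquad u_t=3(300k)^t,\qquad z_t=256k\,u_t .$$
Then $\lambda^{z_t+1}\le X^{6\eta(300k)^{k+1}}\le X^{1/4}$, so (1) and (7) hold. Choose the cluster $i$ as in Step 2.

Since $z_t+2\le u_{t+1}$ for $t<k$, the $k+1$ intervals $\big(H_0\lambda^{-2(z_t+2)},\,H_0\lambda^{-2u_t}\big]$ are disjoint. One of them contains none of the $k$ horizons listed for cluster $i$. Its label $t$ is free or paid for every run in that cluster.

Run the simulation with the pointer fixed at $t$. There is only one epoch, and each run begins at most one segment. The total charge is at most $214k\,u_t\le z_t-3$, and the charge from earlier epochs is $0=\beta_t-3$. So (11) holds, and Step 5 gives the contradiction. ∎

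### C.3 Proof of Corollary 3

If $k\ge k^*+6$, then $2^{2^{k-6}}\ge\log_2T$, so the power of $X$ in Theorem 1 is at most 2.

In cases (a) and (b), $k\le k^*-2-\log_2\log_2(400\ell)$, with $\ell=1$ and $\ell=k$ respectively. Hence $(400\ell)^{2^{k+1}}\le\sqrt{\log_2T}$. In case (c), $(300k)^{k+2}\le\sqrt{\log_2T}$ if $c$ is small enough.

Since $X\ge\sqrt T$, each case gives $X^\eta\ge2^{\frac12\sqrt{\log_2T}}$. For large $T$ this exceeds both $\ln T$ and $2^{10k^3}$, so Theorem 2 applies. ∎
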